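# Ties and quantile control in kernelised anomaly detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $N$ samples and a level $q$, a kernelised anomaly detector learns a scorer and a threshold that should flag a fraction $q$ of instances. In the framework of Menon and Williamson, the Bayes-optimal scorer ties with its threshold on a set of positive probability, and so misses this level. We ask how much of the tie the empirical minimiser inherits. For Gaussian kernels on $\mathbb R^d$ with bandwidth $N^{-\beta/d}$, where $3/4\le\beta<1$, we show that the number of training points scored *exactly* at the threshold is $N/\log N$, up to a power of $\log\log N$. Further, the expected false alarm rate tends to $q$ from above, more slowly than any power of $N$. For $\beta<1/2$, it converges at a polynomial rate. The logarithm comes from the largest holes in the sample. All results apply to the one-class SVM.

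## 1 Ties in calibrated anomaly detection

Given samples from a density $p$, Menon and Williamson [2018] learn a scorer $f$ and a threshold $\rho$, and deem $x$ anomalous when $f(x)<\rho$. Their loss makes $\rho$ a $q$th quantile of the scores. This fixes the alarm rate only if few scores equal $\rho$. However, their Bayes-optimal scorer is a capped density $p\wedge\alpha$ with threshold $\alpha$, so every non-anomalous instance is tied. For this reason they call their quantile control *implicit*.

Their kernelised objective is also a one-class SVM (OC-SVM) with a modified kernel. For a fixed analytic kernel, the OC-SVM has a vanishing fraction of ties [Schölkopf et al., 2001]. When the bandwidth $\sigma$ shrinks with $N$, both pictures apply: the scorer is analytic, but it approaches a function with a plateau. How many ties does it have, and how accurate is its quantile control?

Write $n\doteq N\sigma^d$. We give three answers:

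(**C1**) whenever $\sigma\to0$ and $n\to\infty$, the expected fraction of ties is at most $(\log n)^{-1+o(1)}$ (§3);

(**C2**) this bound is attained for $\sigma\asymp N^{-\beta/d}$ with $3/4\le\beta<1$, in every dimension and for every density we consider (§4);

(**C3**) for these bandwidths, the expected false alarm rate exceeds $q$ by $N^{-o(1)}$ (§5).

| Scorer | Fraction of ties | Expected false alarm rate minus $q$ |
|---|---|---|
| Bayes-optimal [Menon and Williamson, 2018] | positive constant | negative constant |
| Empirical, $0<\beta<1/2$ | at most $N^{2\beta-1+o(1)}$ | same bound in modulus |
| Empirical, $1/2\le\beta<3/4$ | at most $(\log N)^{-1+o(1)}$ | same bound in modulus |
| Empirical, $3/4\le\beta<1$ | equal to $(\log N)^{-1+o(1)}$ | positive, vanishing, and $N^{-o(1)}$ |

Table 1: Ties and quantile control with bandwidth $\sigma\asymp N^{-\beta/d}$.

The closest earlier analysis is that of Vert and Vert [2006]. For shrinking bandwidths, they prove that the OC-SVM scorer converges to a capped density, and that it recovers level sets strictly below the cap. This does not determine what happens at the cap. Steinwart [2003] finds the limiting fraction of support vectors for two-class SVMs with a fixed kernel. Thomas et al. [2015] calibrate the OC-SVM threshold on held-out data, and **C3** quantifies the cost of omitting such a step.

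## 2 Background on kernelised quantile control

Fix $q\in(0,1)$ and a distribution $P$ on $\mathbb R^d$. We assume that its density $p$ with respect to Lebesgue measure $\mu$ is bounded, compactly supported, and continuous almost everywhere. Let $X_1,\dots,X_N$ be independent samples from $P$. Throughout, $\sigma\to0$ and $n=N\sigma^d\to\infty$.

**The estimator**. Let $G_\sigma$ be the $\mathcal N(0,\sigma^2I)$ density, with RKHS $\mathcal H_\sigma$. Fix $\theta\in(0,1]$, and put
$$\|f\|^2\doteq(1-\theta)\|f\|_{L_2}^2+\theta\|f\|_{\mathcal H_\sigma}^2.$$
By Plancherel's theorem, this is the norm of the kernel $k_\sigma$ with Fourier transform
$$\hat k_\sigma(\xi)=\big(1-\theta+\theta e^{\sigma^2|\xi|^2/2}\big)^{-1}.$$
We minimise, over $f$ and $\rho$,
$$\frac1N\sum_{i=1}^N[\rho-f(X_i)]_+-q\rho+\frac12\|f\|^2.\tag{1}$$
Multiplying the last term by a constant only rescales $(f,\rho)$. Thus $\theta=1$ gives the OC-SVM with $\nu=q$. The choice $\theta=\gamma/(1+\gamma)$ gives, on $\mathbb R^d$, Equation 24 of Menon and Williamson [2018], which uses the kernel absorption of Flaxman et al. [2017].

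By duality, $f=\frac1N\sum_ia_ik_\sigma(\cdot-X_i)$, where the weights $a\in[0,1]^N$ minimise $\|f\|$ subject to $\sum_ia_i=qN$. They are almost surely unique. Feasible weights are optimal exactly when some $\rho$ satisfies
$$f(X_i)<\rho\implies a_i=1,\qquad f(X_i)>\rho\implies a_i=0.\tag{2}$$
We take the smallest such $\rho$, which raises the fewest alarms.

**Ties and alarms**. Define the number of *ties*, the number of *fractional* weights, and the *slack* by
$$\mathsf T\doteq\#\{i:f(X_i)=\rho\},\qquad\mathsf F\doteq\#\{i:0<a_i<1\},\qquad\mathsf S\doteq\sum_{i:a_i>0}(1-a_i).$$
By (2), $\mathsf S\le\mathsf F\le\mathsf T$. The *false alarm rate* is $\mathsf{FA}\doteq P(\{f<\rho\})$. The classical leave-one-out argument for SVMs relates it to the slack.

**Lemma 1:** *Add a fresh sample $X_{N+1}$ and refit with the same total weight $qN$, obtaining weights $a'$ and slack $\mathsf S'$. Almost surely, $f(X_{N+1})<\rho$ if and only if $a'_{N+1}>0$. Consequently,*
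$$\mathbb E[\mathsf{FA}]-q=\frac{\mathbb E[\mathsf S']-q}{N+1}.$$

In particular, the leave-one-out alarm rate is $\#\{i:a_i>0\}/N$. This rate and the training alarm rate bracket $q$, and their difference lies between $\mathsf F/N$ and $\mathsf T/N$.

**The limiting threshold**. Let $\alpha>0$ solve $\int p\wedge\alpha\,\mathrm d\mu=q$. This is the Bayes-optimal threshold [Menon and Williamson, 2018, Appendix C]. We need the following variant of the consistency result of Vert and Vert [2006].

**Lemma 2:** *For every $\epsilon>0$, we have $|\rho-\alpha|\le\epsilon$ with probability $1-O(1/n)$.*

Below, $c$ and $C$ are positive constants independent of $N$, which may change between occurrences, and $N$ is sufficiently large.

## 3 Few ties via holes in the sample

Ties are sample points on the zero set of $f-\rho$. Analyticity does not bound their number, since an analytic function can oscillate rapidly where it is very small. We therefore need to show that $f-\rho$ is not too small.

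Holes in the sample provide this. A region of width $\sigma$ typically contains an empty ball of radius $r\asymp(\log n/N)^{1/d}$. Non-negative weights on the sample cannot imitate the constant $\rho$ across this ball, so $f-\rho$ has a non-negligible component at frequencies up to $C/r$. Higher frequencies are damped far more strongly by the kernel. This leaves about $r^{-d}\asymp N/\log n$ degrees of freedom.

**Proposition 3:** *We have*
$$\frac{\mathbb E[\mathsf T]}N+\big|\mathbb E[\mathsf{FA}]-q\big|\le C\min\left\{\frac{(\log\log n)^{d+1}}{\log n},\ \frac{(\log N)^{d+1}}{N\sigma^{2d}}\right\}.$$
*When $d=1$, the left side is also at most $C/\log n$.*

Thus, the usual bandwidth conditions of density estimation suffice for the expected false alarm rate to tend to $q$. We next show that the logarithm cannot be improved.

## 4 Many ties via flatness of the scorer

In this section and the next, suppose that
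$$\sigma\asymp N^{-\beta/d},\qquad 3/4\le\beta<1.\tag{3}$$

### 4.1 The scorer is exponentially flat

Since $q<1$, the set $\{p>\alpha\}$ has positive measure, and so contains a continuity point of $p$. We may thus fix a cube $U$ with $\inf_Up>\alpha$. Let $U'$ be the concentric cube of half the side.

**Proposition 4:** *Under (3), with probability tending to one,*
$$\sup_{x\in U'}|f(x)-\rho|\le\exp\big(-c\,(n/\log n)^{2/d}\big).$$

By comparison, a kernel density estimate has fluctuations of order $n^{-1/2}$. The optimal weights cancel this noise almost perfectly.

### 4.2 Counting the ties

Proposition 4 forces the weights to satisfy about $N/\log N$ linear equations to exponential accuracy. The coefficients are random, and so this requires about as many continuously adjustable weights.

**Proposition 5:** *Under (3), $\mathsf F\ge cN/\log N$ with probability tending to one. Hence, with probability tending to one, both $\mathsf T/N$ and the gap between the leave-one-out and training alarm rates equal*
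$$(\log N)^{-1+o(1)}.$$
*When $d=1$, $\mathbb E[\mathsf T]\asymp N/\log N$.*

### 4.3 Relation to the Gaussian channel

The condition $\beta\ge3/4$ says that $N\lesssim\sigma^{-4d/3}$. The exponent $4/3$ also governs the number of atoms in the capacity-achieving input of an amplitude-constrained Gaussian channel, as predicted by Abbott and Machta [2019]. For the scalar channel, Firdaus et al. [2026] prove a lower bound of this order using exponential flatness and deconvolution; see also arXiv:2612.08808 and arXiv:2612.10235. Proposition 4 is a multivariate analogue of that flatness estimate.

In the channel problem, the atoms may be placed freely. Here they must lie on a random sample and have bounded weights. This produces the scale $N/\log N$, and it requires a separate argument to show that the weights are fractional.

## 5 The false alarm rate

Proposition 5 shows that at least one end of the bracket around $q$ is off by $c/\log N$. The false alarm rate could still be accurate, if nearly all fractional weights were very close to one. We exclude this by combining the two previous arguments. The first limits the number of possible sets of support vectors, and the second shows that each is unlikely to work with weights near one.

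**Proposition 6:** *Under (3),*
$$\mathbb E[\mathsf{FA}]-q\ge\exp\big(-C(\log\log N)^{d+2}\big).$$
*In particular, $N^\epsilon(\mathbb E[\mathsf{FA}]-q)\to+\infty$ for every $\epsilon>0$.*

The error has the opposite sign to that of the Bayes-optimal scorer, whose false alarm rate is $q-\alpha\mu(\{p\ge\alpha\})$.

---

**Example 7:** The standard bandwidth for estimating a twice differentiable density is $\sigma\asymp N^{-1/(d+4)}$, so that $\beta=d/(d+4)$. With this choice, the expected false alarm rate converges to $q$ at a polynomial rate when $d\le3$. It converges at no polynomial rate when $d\ge12$.

---

## 6 Concluding remarks

For the bandwidths (3), the kernelised scorer inherits about a $1/\log N$ share of the Bayes-optimal tie. Its quantile control is asymptotically exact in expectation, but improves very slowly.

We have not located the transition to polynomial rates within $1/2\le\beta\le3/4$, nor removed the factors of $\log\log N$ when $d\ge2$. Propositions 3 and 6 also leave open the exact order of $\mathbb E[\mathsf{FA}]-q$. Finally, our results concern the exact minimiser of (1). By Proposition 4, a solver with fixed tolerance need not resolve the sign of $f-\rho$ on $U'$.

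## References

M. C. Abbott and B. B. Machta. A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *J. Stat. Phys.*, 2019.

S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton, 1982.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

H. Donnelly and C. Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. *Invent. Math.*, 1988.

I. M. T. H. Firdaus, L. Barletta, and A. Dytso. An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667, 2026.

S. Flaxman, Y. W. Teh, and D. Sejdinovic. Poisson intensity estimation with reproducing kernels. *AISTATS*, 2017.

B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, 1964.

A. K. Menon and R. C. Williamson. A loss framework for calibrated anomaly detection. *NeurIPS*, 2018.

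B. Schölkopf, J. Platt, J. Shawe-Taylor, A. Smola, and R. C. Williamson. Estimating the support of a high-dimensional distribution. *Neural Computation*, 2001.

I. Steinwart. Sparseness of support vector machines: some asymptotically sharp bounds. *NIPS*, 2003.

A. Thomas, V. Feuillard, and A. Gramfort. Calibration of one-class SVM for MV set estimation. arXiv:1508.07535, 2015.

R. Vert and J.-P. Vert. Consistency and convergence rates of one-class SVMs and related algorithms. *JMLR*, 2006.

V. A. Yudin. Covering a sphere and extremal properties of orthogonal polynomials. *Discrete Math. Appl.*, 1995.

## A Proofs

So that Lemma 1 can be applied, all bounds on $\rho,\mathsf T,\mathsf F,\mathsf S$ are proved for total weight $q_NN$, where $q_N\to q$.

Except in the proofs of Lemmas 1 and 2, we measure length in units of $\sigma$. Put $L\doteq1/\sigma$, $Y_i\doteq X_i/\sigma$, $G\doteq G_1$ and $k\doteq k_1$, and rescale $U,U'$ likewise. The law $P'$ of $Y_i$ has density at most $CL^{-d}$, supported in a cube of side $CL$. Define
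$$\tau\doteq\frac1n\sum_ia_i\delta_{Y_i}-\rho\mu,\qquad u\doteq k*\tau=f(\sigma\,\cdot)-\rho,\qquad\Omega\doteq(n/\log n)^{1/d}.$$
Note that $(L\Omega)^d=N/\log n$. Let $\mathcal E$ be the event $\{\alpha/2\le\rho\le2\alpha\}$.

For $|\eta|\le c$, we have $|\hat k(\xi+i\eta)|\le Ce^{-|\xi|^2/2}$. Indeed, the exponential dominates the denominator of $\hat k$ for large $\xi$, while for bounded $\xi$ that denominator has real part at least $c$. Shifting contours gives $|k(x)|\le Ce^{-c|x|}$. Fourier inversion shows that $u$ is entire and that, on $\mathcal E$,
$$|u(x+iy)|\le CL^de^{|y|^2/2}.\tag{4}$$

We use two published results.

**Cartan's estimate** [Levin, 1964, Chapter I, Theorem 11]. Let $g$ be holomorphic on $|t|\le2eR$, with $|g|\le e^D$ and $|g(0)|\ge e^{-D}$. For $0<\eta<1$, we have $|g|\ge e^{-CD\log(e/\eta)}$ on $|t|\le R$, outside discs whose radii sum to at most $\eta R$. Here $C$ is absolute.

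**Relative deviations**. Let $r,r'$ range over two fixed function spaces of dimension at most $V\le N$. By Sauer's lemma, the sets $\{r<0\}$ select at most $(eN/V)^V$ subsets of any $N$ points. By Boucheron et al. [2005, Theorem 5.1], with probability at least $1-e^{-t}$, every Boolean combination $S$ of one set $\{r<0\}$ and one set $\{r'<0\}$ satisfies
$$\#\{i:Y_i\in S\}\le2NP'(S)+C\big(V\log(eN/V)+t\big).\tag{5}$$

### A.1 Helper results

We detect holes with a band-limited test function, as Yudin [1995] did for spherical designs. Fix a real Schwartz function $B$ such that $\hat B$ is supported in some ball $\{|\xi|\le A_0\}$, $\int B=1$, $\partial_1B(0)\ne0$, and $B\le0$ outside the unit ball. One choice is a positive multiple of $(1-|x|^2)b(Kx)^2$, where $b$ is a real band-limited Schwartz function with $b(0)\partial_1b(0)\ne0$, and $K$ is large.

For a frequency $\omega$, put
$$\psi_x(y)\doteq G(y-x)B(\omega(y-x)).$$
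As $\omega\to\infty$, we have $\omega^d\int\psi_x\,\mathrm d\mu\to G(0)$. So, on $\mathcal E$ and for large $\omega$,
$$\text{no }Y_i\text{ with }a_i>0\text{ lies within }1/\omega\text{ of }x\implies\int\psi_x\,\mathrm d\tau\le-c\omega^{-d}.\tag{6}$$

We control zeros through complex growth, following the approach of Donnelly and Fefferman [1988]. Put $A\doteq A_0+5\sqrt d$. Given a cube $Q$ with centre $x_Q$ and side $R$, and given $D\ge1$, call $u$ *$D$-tame on $Q$* if $v(z)\doteq u(x_Q+Rz)$ satisfies
$$|v(z)|\le e^{D(1+|z|^2)}\text{ on }\mathbb C^d,\qquad\max_{z\in\mathbb C^d,\,|z|\le A}|v(z)|\ge e^{-D}.$$

**Lemma 8:** *Suppose $u$ is $D$-tame on $Q$, and $0<\delta<1/2$. With $C$ depending only on $d$ and $A$:*

*(i) $|u|>e^{-CD\log(1/\delta)}$ on $Q$, outside a set of measure at most $\delta\mu(Q)$;*

*(ii) there are polynomials $r_-<u<r_+$ on $Q$, of degree at most $CD\log(1/\delta)$, with $\mu(Q\cap\{r_-\le0\le r_+\})\le\delta\mu(Q)$;*

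*(iii) if $d=1$, then $u$ has at most $CD$ zeros in $Q$.*

*Proof of Lemma 8.* Pick $z_0=x_0+iy_0$ with $|z_0|\le A$ and $|v(z_0)|\ge e^{-D}$. If $y_0\ne0$, the complex line through $z_0$ in direction $y_0$ contains a real unit segment starting at $x_0$. Apply Cartan's estimate on this line with radius $A+1$ and $\eta=1/(4A+4)$. The exceptional discs cannot cover the segment. In either case, there is a real $x_1$ with $|x_1|\le A+1$ and $|v(x_1)|\ge e^{-CD}$.

Now apply the estimate along each real direction through $x_1$, with radius $A+1+\sqrt d$ and $\eta=c\delta$. Integration in polar coordinates gives (i).

Let $\epsilon$ be the lower bound in (i). By Cauchy's estimate for $t\mapsto v(tx)$ on $|t|\le2$, the Taylor polynomial of $v$ of degree $m$ has error at most $e^{CD}2^{-m}$ on the centred unit cube. Choose $m$ to make this less than $\epsilon/4$, and shift the polynomial by $\pm\epsilon/4$. This gives (ii). Part (iii) is Jensen's formula centred at $z_0$. $\square$

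Define $\Lambda(x)\doteq\int e^{-|y-x|^2/4}\,\mathrm d(|\tau|+|u|\mu)(y)$.

**Lemma 9:** *Let $\omega$ be large, and let $Q$ have side $\omega$. If $\Lambda(x_Q)\le e^{\omega^2}$, and $|\int\psi_x\,\mathrm d\tau|\ge e^{-\omega^2}$ for some $x\in Q$, then $u$ is $2\omega^2$-tame on $Q$.*

*Proof of Lemma 9.* Taking Fourier transforms shows that $\theta k+(1-\theta)G*k=G$. Thus $\theta u=G*\lambda$, where $\lambda\doteq\tau-(1-\theta)u\mu$. For complex $z$ and real $y$,
$$|G(z-y)|\le e^{|z-x_Q|^2/2}e^{-|y-x_Q|^2/4}.$$
Hence $|u(x_Q+\omega z)|\le\theta^{-1}e^{\omega^2|z|^2/2}\Lambda(x_Q)$, which gives the growth condition.

Fourier inversion of $B$ gives
$$\int\psi_x\,\mathrm d\tau=\frac\theta{(2\pi)^d}\int\hat B(\xi)e^{-\omega^2|\xi|^2/2}u(x+i\omega\xi)\,\mathrm d\xi+(1-\theta)\int\psi_xu\,\mathrm d\mu.$$
If $|y-x_Q|\ge5\sqrt d\,\omega$, then $|y-x|\ge0.9|y-x_Q|$, and so $G(y-x)\le e^{-3\omega^2}e^{-|y-x_Q|^2/4}$. Splitting the last integral at this radius yields
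$$e^{-\omega^2}\le C\max_{|z|\le A}|u(x_Q+\omega z)|+Ce^{-2\omega^2}.$$
For large $\omega$, the maximum is therefore at least $e^{-2\omega^2}$. $\square$

**Lemma 10:** *(i) Let $\omega=C_1\Omega$, with $C_1$ a large constant. For any fixed cube $Q$ of side $\omega$, the probability that $\mathcal E$ holds and $u$ is not $2\omega^2$-tame on $Q$ is at most $Cn^{-1/2}$.*

*(ii) On $\mathcal E$, $u$ is $CL^2$-tame on a fixed cube of side $CL$ containing the support of $P'$.*

*Proof of Lemma 10.* The cube $Q$ contains at least $c\omega^{2d}\ge n$ disjoint balls of radius $1/\omega$. Each has probability at most $C\log n/(C_1^dN)$. For large $C_1$, each is thus empty with probability at least $n^{-1/2}$. These events are negatively correlated, since $(1-s-t)^N\le(1-s)^N(1-t)^N$. By Chebyshev's inequality, some ball is empty except with probability $n^{-1/2}$.

On $\mathcal E$, we have $|\tau|\le\frac1n\sum_i\delta_{Y_i}+2\alpha\mu$, and the expectation of this measure is at most $C\mu$. Since $|u|\le|k|*|\tau|$, we get $\mathbb E[\Lambda(x_Q);\mathcal E]\le C$. Markov's inequality, (6) and Lemma 9 now give (i).

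For (ii), choose the cube so that its boundary is at distance at least $L$ from the support. There, $|u|\ge\rho-CL^de^{-cL}\ge\alpha/4$. The growth condition follows from (4). $\square$

### A.2 Results in the body

*Proof of Lemma 1.* The weights $(a,0)$ satisfy (2) for the enlarged sample exactly when $f(X_{N+1})$ is at least some valid threshold for the original sample. As $\rho$ is the smallest one, this means $f(X_{N+1})\ge\rho$. By uniqueness, $a'_{N+1}=0$ if and only if $a'=(a,0)$, which proves the equivalence. Exchangeability gives
$$(N+1)\,\mathbb E[\mathsf{FA}]=\mathbb E\,\#\{i:a_i'>0\}=qN+\mathbb E[\mathsf S'].\qquad\square$$

*Proof of Lemma 2.* Write $P_N$ for the empirical measure, and $g\doteq p\wedge\alpha$. By (2), every function $0\le w\le1$ satisfies
$$\|f\|^2-q_N\rho=\frac1N\sum_ia_i(f(X_i)-\rho)\le\int w\,(f-\rho)\,\mathrm dP_N.\tag{7}$$
Consider the quantities $\|k_\sigma*(w(P_N-P))\|$ and $|(P_N-P)w|$ for $w\in\{1,\ g/p,\ [\![p<\alpha]\!]\}$, together with $|(P_N-P)[\alpha-k_\sigma*g]_+|$. Each has second moment $O(1/n)$, because $k_\sigma(0)=C\sigma^{-d}$. For fixed $\eta>0$, all are thus at most $\eta$ with probability $1-O(1/n)$. We work on this event, writing $o(1)$ for terms that vanish as $N\to\infty$ and then $\eta\to0$.

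Taking $w=0$ and $w=1$ in (7) gives $\|f\|^2\le q_N\rho$ and $(1-q_N)\rho\le\|f\|(\|p\|_{L_2}+\eta)$. So $\|f\|$ and $\rho$ are bounded. Taking $w=g/p$ then gives $\|f\|^2\le\int fg+o(1)$. Since $k_\sigma*g\to g$ in $L_2$,
$$\int fg=\frac1N\sum_ia_i(k_\sigma*g)(X_i)\ge q_N\alpha-P_N[\alpha-k_\sigma*g]_+=\int g^2+o(1).$$
As $\|f\|_{L_2}\le\|f\|$, these two estimates give $\|f-g\|_{L_2}=o(1)$.

For our three choices of $w$, (7) now implies $\int(g-\rho)(wp-g)\ge-o(1)$. For $w=1$, the left side is $(\alpha-\rho)(1-q)$. For $w=[\![p<\alpha]\!]$, it is $(\rho-\alpha)\alpha\mu(\{p\ge\alpha\})$. Hence $\rho=\alpha+o(1)$. $\square$

*Proof of Proposition 3.* Let $\omega=C_1\Omega$. If $\omega\le L$, cover the support by $O((L/\omega)^d)$ disjoint tiles of side $\omega$, and put $D=2\omega^2$. Otherwise, use the single tile of Lemma 10(ii), with $D=CL^2$. In both cases, the number of tiles times $D^d$ is at most $CN/\log n$.

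Put $\delta=1/\log n$. On each tame tile, take $r_\pm$ from Lemma 8(ii). On the other tiles, take constants with $r_-<u<r_+$. Extend both functions by zero outside the tiles. They lie in a fixed space of piecewise polynomials, of dimension $V\le CN(\log\log n)^d/\log n$. Thus
$$V\log(eN/V)\le CH,\qquad H\doteq\frac{N(\log\log n)^{d+1}}{\log n}.$$
Every tie lies in $S\doteq\{r_-\le0\le r_+\}$. If $b$ is the fraction of tiles that are not tame, then $P'(S)\le C(\delta+b)$. Lemmas 2 and 10 give $\mathbb E[b]\le Cn^{-1/2}$. Integrating (5) over $t$ yields $\mathbb E[\mathsf T]\le CH$. For later use, Markov's inequality and (5) with $t=H$ also give
$$\#\{i:Y_i\in S\}\le CH\quad\text{with probability tending to one.}\tag{8}$$

Repeat the argument with the single tile and $\delta=1/N$. Now $V\le CL^{2d}(\log N)^d$, and failure of $\mathcal E$ contributes $O(N/n)=O(L^d)$. So $\mathbb E[\mathsf T]\le CL^{2d}(\log N)^{d+1}$; this bound is trivial if $V>N$.

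When $d=1$, Lemma 8(iii) bounds the ties in tame tiles by $CN/\log n$. Applying (5) to piecewise constant functions gives the same bound for the expected number of points in the other tiles.

Each bound transfers to $|\mathbb E[\mathsf{FA}]-q|$ by Lemma 1, since the slack is at most the number of ties. $\square$

*Proof of Proposition 4.* Choose $\kappa>0$ so that $p(\sigma\,\cdot)\ge\alpha+3\kappa$ on $U$. Tile $U$ by cells of side $\ell\in[C_2/\Omega,2C_2/\Omega]$, with $C_2$ large. Under (3), $\log n\asymp\log N$. By Chernoff's bound and Lemma 2, with probability tending to one, every cell contains at least $(\alpha+2\kappa)n\ell^d$ points, $\mathcal E$ holds, and $\rho\le\alpha+\kappa$. The rest of the argument is deterministic.

Put $\omega=c_1/\ell$, with $c_1\le1$ to be chosen. By (3), $\omega^3\le L$ and $\omega\ge N^c$. Translate an arbitrary point of $U'$ to the origin, and define
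$$W(x)\doteq\sum_{j=1}^d\sum_{s=\pm1}e^{sx_j/\omega},\qquad w\doteq1/W,\qquad h\doteq wu.$$
We bound the weighted energy $\int h\,\mathrm d\tau$ on both sides, in the manner of Agmon [1982].

*Lower bound.* Symmetrise, and use $w(x)+w(y)=w(x)w(y)(W(x)+W(y))$. This gives
$$\int h\,\mathrm d\tau=\sum_{j,s}\iint k(x-y)\cosh\Big(\frac{x_j-y_j}{2\omega}\Big)\,\mathrm d\tau_{js}(x)\,\mathrm d\tau_{js}(y),$$
where $\tau_{js}\doteq e^{sx_j/2\omega}w\tau$. Since $|\tau_{js}|\le\sqrt w\,|\tau|$, these measures have total variation at most $N^C$.

The kernel in the $j$th term has Fourier transform $\operatorname{Re}\hat k(\xi+ie_j/2\omega)$. This has the sign of
$$1-\theta+\theta e^{|\xi|^2/2-1/(8\omega^2)}\cos(\xi_j/2\omega),$$
so it is non-negative for $|\xi|\le\pi\omega$. Elsewhere, its modulus is at most $Ce^{-|\xi|^2/2}$. Therefore
$$\int h\,\mathrm d\tau\ge-N^Ce^{-\omega^2}.\tag{9}$$

*Upper bound.* Write $h_-\doteq[-h]_+$ and $\operatorname{osc}(x)\doteq\sup_{|y-x|\le\sqrt d\ell}|h(y)-h(x)|$. By (2) and the cell counts,
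$$\frac1n\sum_ia_ih(Y_i)=-\frac1n\sum_ih_-(Y_i)\le-(\alpha+2\kappa)\int_U(h_--\operatorname{osc}).$$
Subtract $\rho\int h$, and use $\alpha/2\le\rho\le\alpha+\kappa$. Since $\int_{U^c}|h|\le N^Ce^{-cL/\omega}$ and $L/\omega\ge\omega^2$, we get
$$\int h\,\mathrm d\tau\le-\min\{\kappa,\alpha/2\}\,\|h\|_{L_1}+C\int_U\operatorname{osc}+N^Ce^{-c\omega^2}.\tag{10}$$

*Oscillation.* For $|y|\le\omega$, we have $\operatorname{Re}W(x+iy)\ge W(x)\cos1$. Shifting contours and using (4) gives $|\hat h(\xi)|\le N^Ce^{\omega^2/2-\omega|\xi|}$. Fix a Schwartz function $\zeta$ with $\hat\zeta=1$ on the unit ball, and put $\zeta_\omega\doteq\omega^d\zeta(\omega\,\cdot)$. Then
$$\|h-h*\zeta_\omega\|_\infty\le N^Ce^{-\omega^2/2}.\tag{11}$$
Applying the mean value theorem to $\zeta_\omega$ yields
$$\int_U\operatorname{osc}\le C\ell\omega\|h\|_{L_1}+N^Ce^{-\omega^2/2}.$$

Choose $c_1=\ell\omega$ small enough to absorb the first term in (10). Comparing with (9) gives $\|h\|_{L_1}\le N^Ce^{-c\omega^2}$. By (11), $|u(0)|=2d|h(0)|$ obeys a bound of the same form. Since $\omega\asymp\Omega\ge N^c$, the result follows. $\square$

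*Proof of Proposition 5.* We first turn flatness into linear equations, and then show that they are unlikely to hold with few fractional weights.

*The equations.* Let $U''$ be concentric with $U'$, with half its side. Now take $\omega=c_2\Omega$, with $c_2$ small. We claim that, with probability tending to one, $\mathcal E$ holds and
$$\Big|\int\psi_x\,\mathrm d\tau\Big|<e^{-\omega^2}\quad\text{for all }x\in U''.\tag{12}$$
Indeed, $\Lambda\le N^C\le e^{\omega^2}$ on $\mathcal E$. If (12) failed at $x$, Lemmas 9 and 8(i) would give $|u|\ge e^{-C\omega^2}$ somewhere in the cube of side $\omega$ centred at $x$. This cube lies in $U'$, so for small $c_2$ we would contradict Proposition 4.

*Partial exposure.* Put $s\doteq1/(\omega\log N)$. Write $Y_i=\bar Y_i+t_ie_1$, where $\bar Y_i$ is obtained by rounding the first coordinate down to a multiple of $s$. Given $\bar Y$, the $t_i\in[0,s)$ are independent. Those with $\bar Y_i\in U''$ have density at most $C/s$.

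Let $K$ be a large constant. Call an index set $J$ *spread* if the points $\bar Y_j$, $j\in J$, lie in $U''$ and are $K/\omega$-separated. By (6) and (12), every point of $U''$ is within $1/\omega$ of a sample with positive weight. Choosing such samples near the points of a grid, we find that $I\doteq\{i:a_i>0\}$ contains a spread set of size $2m$, for a deterministic
$$m\asymp(L\omega)^d\asymp N/\log N.$$

*A small ball bound.* For spread $J$ of size $m$, define on $[0,s]^J$ the map
$$\Phi_J(t)\doteq\Big(\sum_{i\in J}\psi_{\bar Y_j}(\bar Y_i+t_ie_1)\Big)_{j\in J}.$$
The diagonal entries of its Jacobian are $\omega(G(0)\partial_1B(0)+o(1))$. Further,
$$|\psi_x(y)|+\omega^{-1}|\nabla\psi_x(y)|\le C(1+\omega|y-x|)^{-d-1}.\tag{13}$$
Thus the off-diagonal entries of each column have absolute sum at most $C\omega K^{-d-1}$. For large $K$, integration along segments gives $\|\Phi_J(t)-\Phi_J(t')\|_1\ge c\omega\|t-t'\|_1$.

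An $\ell_1$ ball of radius $rm$ in $\mathbb R^m$ has volume at most $(2er)^m$. Hence, for any $v$ determined by $\bar Y$ and $(Y_i)_{i\notin J}$, and any $\epsilon>0$,
$$\Pr\big(\|\Phi_J(t)-v\|_1\le\epsilon m\ \big|\ \bar Y\big)\le(C\epsilon\log N)^m.\tag{14}$$

*Counting.* Suppose that $\mathcal E$ and (12) hold, and $\mathsf F\le m/2$. Then some spread $J$ of size $m$ has all its weights equal to one. Label each index as in $J$, of weight one outside $J$, fractional, or of weight zero. Round $\rho$ and the fractional weights to multiples of $\epsilon\doteq e^{-\omega^2}$.

Multiplying (12) by $n$, at the points $x=\bar Y_j$, gives $\|\Phi_J(t)-v\|_1\le N^C\epsilon m$. Here $v$ depends only on the labels, the rounded values, $\bar Y$, and $(Y_i)_{i\notin J}$. By (14) and a union bound, the probability of this is at most
$$4^N(C/\epsilon)^{m/2+1}(N^C\epsilon)^m\le4^Ne^{-m\omega^2/3}\to0,$$
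because $\omega\ge N^c$. So $\mathsf F>m/2$ with probability tending to one. The remaining claims follow from Proposition 3, Markov's inequality, and the discussion after Lemma 1. $\square$

*Proof of Proposition 6.* We keep the notation of the last proof, and take $r_\pm$ and $H$ from the proof of Proposition 3. Under (3), the tiles there have side of order $\Omega$, and the polynomials have degree at most $C\Omega^2\log\log N$.

*A short list of support sets.* By (2) and (8), with probability tending to one, $I$ differs from $\{i:r_+(Y_i)<0\}$ in at most $CH$ indices.

Let $\Delta$ be the set of $y$ for which exactly one of $r_+(y)$ and $r_+(\bar y)$ is negative. On any line parallel to $e_1$, the set $\{r_+<0\}$ has at most $CL\Omega\log\log N$ boundary points. Therefore
$$P'(\Delta)\le Cs\Omega\log\log N\le CH/N.$$
The functions $y\mapsto r_+(\bar y)$ also lie in a fixed space of dimension at most $V$. By (5), $\Delta$ contains at most $CH$ samples with probability tending to one.

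Given $\bar Y$, there are at most $e^{CH}$ possible sets $\{i:r_+(\bar Y_i)<0\}$. At most $\exp(CH\log\log N)$ index sets differ from a given one in at most $CH$ places. So, with probability tending to one, $I$ belongs to a list that is determined by $\bar Y$ and has size at most
$$\exp\big(Cm(\log\log N)^{d+2}\big).$$
In each listed set that contains a spread subset of size $m$, fix one such subset $J$.

*Excluding small slack.* Put $\epsilon\doteq\exp(-C_3(\log\log N)^{d+2})$. Suppose that $\mathcal E$ and (12) hold, $I$ is listed, and $\mathsf S\le\epsilon m$. By (13) and separation, $\sum_{j\in J}|\psi_{\bar Y_j}(y)|\le C$ for all $y$. Replacing every positive weight by one therefore changes the vector $(n\int\psi_{\bar Y_j}\,\mathrm d\tau)_{j\in J}$ by at most $C\epsilon m$ in $\ell_1$. Rounding $\rho$ to a multiple of $1/N$ changes each coordinate by at most $C\log N/N\le\epsilon$.

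Since $ne^{-\omega^2}\le\epsilon$, (12) gives $\|\Phi_J(t)-v\|_1\le C\epsilon m$. Here $v$ depends only on $I$, the rounded $\rho$, $\bar Y$, and $(Y_i)_{i\notin J}$. By (14) and a union bound, this has probability at most
$$CN\exp\big(Cm(\log\log N)^{d+2}\big)\,(C\epsilon\log N)^m,$$
which tends to zero for large $C_3$. Hence $\mathbb E[\mathsf S]\ge\epsilon m/2$.

Apply this to $N+1$ points with total weight $qN$, and use Lemma 1. Since $\epsilon m\to\infty$ and $m\asymp N/\log N$, we obtain $\mathbb E[\mathsf{FA}]-q\ge c\epsilon/\log N$, as required. $\square$
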